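# On the Square-Root Law for Trading Network Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the PacketEconomy of Efraimidis and Koutsiamanis, the packets in a router queue of length $q$ are paired at random $b$ times per round and may exchange positions for money. For constant $b$, a lone urgent packet then waits $\Theta(\sqrt q)$ rounds instead of $q$. They asked whether such a gain survives in a blend of packet types. We answer this question for a full queue in which each packet has a fixed price and every profitable trade is made.

Suppose first that there are no deadlines and $b=o(q)$. With i.i.d. prices, the dearest fraction $\lambda<1$ of the traffic has mean delay $(1+o(1))\sqrt{q/b}\;m(\lambda)/\lambda$, for an explicit function $m$. We also find the limiting delay distribution at each price above the lowest. For window-based flows, the inverse of $m$ gives the bandwidth shares, and windows much larger than $\sqrt{q/b}$ starve all cheaper flows. With i.i.d. prices, constant $b$ and a common delay limit $Dq$, there is a sharp threshold at $\lambda=1-1/D$. The mean delay is $q^{1/2+o(1)}$ below it, while above it every scheduler incurs $\Omega(q)$. For atomless prices we obtain the exact constant below the threshold.

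## 1 Introduction

Kiyotaki and Wright [7] showed how money can arise among agents who meet in random pairs. Efraimidis and Koutsiamanis [3] brought this kind of market into a router. In their PacketEconomy, waiting packets meet in random pairs, and an impatient packet buys the position of a patient one. The router runs no auction and maintains no sorted list.

The value of such a market depends on the schedule it produces. In [3], the delay of a single packet of top priority is computed and shown to be of order $\sqrt q$, and estimates are given for an example with five such packets. The authors ask whether improvements to $\sqrt q$ remain possible in a blend of several packet types. The single-packet argument does not extend to this case. A packet of intermediate price is a seller as well as a buyer, and one sale can send it back to the tail. Buyers also exhaust the sellers near the head, and sellers that approach their deadlines stop selling.

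Markets for queue positions have been studied by Rosenblum [10], Gershkov and Schweinzer [4], and Yang, Debo and Gupta [12]. These works ask when trade can implement the efficient order. The obstacle here is different: the partners are random and the meetings are few. Random comparisons on a fixed array are analyzed by Angel, Holroyd and Romik [2] for adjacent pairs, and by Olesker-Taylor [9] for uniform and other pair distributions. Those processes have no arrivals or service. Randomized approximate priority queues of another design are analyzed in [1, 11]. To our knowledge, the delay results of [3] are the best available for the present process.

In this work we determine the delays for an arbitrary blend of prices. We use the zero-one principle for comparison networks [8] and count the misplaced packets on both sides of a cut, as is done for a static array in [9]. The new step is to let the cut travel with the queue. The count then follows a noisy Riccati equation, and when the cut reaches the server it must equal the whole backlog of the dearer packets. This consistency condition is a contraction, and it determines the backlog. Deadlines require a second argument, based on a count of willing sellers that can never increase.

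**Contribution.** All results assume a full queue, fixed prices and the trading rule of Section 3. Write $\ell\approx\sqrt{q/b}$.

- For i.i.d. prices without deadlines, the dearest fraction $\lambda$ of the traffic occupies $O(1+\ell\sqrt{\ln(2/(1-\lambda))})$ positions on average, uniformly in all parameters (Theorem 1). For fixed $\lambda$ and $b=o(q)$, this number is concentrated at $\ell\,m(\lambda)$ (Theorem 2).
- In the same limit, the delay distribution of an individual packet solves an explicit renewal equation (Theorem 3).
- For window-based flows without deadlines, the $K=\Theta(\ell)$ dearest packets obtain a share $m^{-1}(K/\ell)+o(1)$ of the bandwidth as $\ell\to\infty$. For larger $K$, the remaining share is exponentially small in $K^2/\ell^2$ (Theorem 4).
- For i.i.d. prices, constant $b$ and a delay limit $Dq$, random trading gives mean delay $q^{1/2+o(1)}$ to the dearest fraction $\lambda$ whenever $\lambda<\alpha:=1-1/D$. No scheduler achieves $o(q)$ for $\lambda>\alpha$ (Theorem 5). For atomless prices and $\lambda<\alpha$, the backlog is concentrated at $\sqrt\alpha\,\ell\,m(\lambda/\alpha)$ (Theorem 6).

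**Outline.** Section 2 defines the function $m$, and Section 3 the economy. Section 4 derives the equation of a cut. Section 5 solves the two scenarios without deadlines and compares the result with an experiment from [3]. Section 6 treats deadlines, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation

For a bounded random sequence $X(t)$, let
$$\langle X\rangle=\limsup_{T\to\infty}\frac1T\sum_{t\le T}E[X(t)].$$
This average is subadditive and invariant under time shifts. It is always taken before $q\to\infty$.

For a finite sequence $z=(z_x)$, let $\|z\|$ be the maximum of $|\sum_{x\in I}z_x|$ over intervals $I$. If the weights $W_x\in[0,1]$ are nonincreasing, summation by parts gives $|\sum_xW_xz_x|\le\|z\|$.

### 2.2 The Function $m$

For $\lambda>0$ and real $y$, define
$$\psi_\lambda(y)=\int_0^\infty u^{\lambda-1}e^{-yu-u^2/2}\,du,\qquad F_\lambda=\frac{\psi_{\lambda+1}}{\psi_\lambda},\qquad G_\lambda(y)=y+F_\lambda(y).$$
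Up to an elementary factor, $\psi_\lambda$ is a parabolic cylinder function. The facts that we need are classical in nature, and we include their short proof.

**Lemma 1.** *Let $0<\lambda<1$. Then*
$$F_\lambda'=F_\lambda G_\lambda-\lambda<0.\tag{1}$$
*The function $G_\lambda$ has a unique zero, denoted $-m(\lambda)$, and is positive to the right of it. Moreover,*
$$\psi_{\lambda+1}(0)=(1-\lambda)\int_{-m(\lambda)}^0\psi_\lambda(y)\,dy.\tag{2}$$
*The map $m$ is a smooth increasing bijection from $(0,1)$ to $(0,\infty)$. It satisfies $m(\lambda)\sim\lambda\sqrt{\pi/2}$ as $\lambda\to0$, and $m(\lambda)\sim\sqrt{2\ln(1/(1-\lambda))}$ as $\lambda\to1$.*

*Proof.* We have $\psi_\lambda'=-\psi_{\lambda+1}$, and integration by parts gives $\lambda\psi_\lambda=y\psi_{\lambda+1}+\psi_{\lambda+2}$. The equality in (1) follows. Normalize the integrand of $\psi_\lambda$ to a probability density. Then $F_\lambda=E[u]$, so $F_\lambda'=-\mathrm{Var}(u)<0$ and $\partial_\lambda F_\lambda=\mathrm{Cov}(u,\ln u)>0$.

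By (1), $(\psi_\lambda G_\lambda)'=(1-\lambda)\psi_\lambda$. Thus $\psi_\lambda G_\lambda$ is strictly increasing, equals $\psi_{\lambda+1}(0)>0$ at $0$, and tends to $-\infty$ as $y\to-\infty$. This gives the unique zero and (2). At the zero, $G_\lambda'=1-\lambda>0$. The implicit function theorem now shows that $m$ is smooth and $m'>0$.

As $\lambda\to0$, we have $\psi_{\lambda+1}(0)\to\sqrt{\pi/2}$ and $\lambda\psi_\lambda\to1$ locally uniformly. For $\lambda\in[1/2,1]$, the integral $\int_{-z}^0\psi_\lambda$ is bounded for bounded $z$, and equals $\exp(z^2/2+O(\ln z))$ for large $z$. Both asymptotic formulas, and hence surjectivity, follow from (2). ∎

We write $\Lambda=m^{-1}$, and set $m(0)=0$, $F_0=0$ and $G_0(y)=y$. The function $\phi=\psi_\lambda G_\lambda$ solves $\phi''-y\phi'=-(1-\lambda)\phi$. Hence $1-\Lambda(z)$ is the principal Dirichlet eigenvalue of the Ornstein–Uhlenbeck operator on $(-z,\infty)$, although we will not use this.

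## 3 An Economy with Many Prices

**The Network Model.** The queue has positions $0,\dots,n$, where $n=q-1\ge6$, and is always full. At the start of each round, every packet moves one position ahead and a new packet enters at position $n$. The packet at position $0$ is served in that round. The other $n$ packets are *idle*. The delay of a packet is the number of rounds it spends in the queue, which is $q$ if it never trades. The initial state is arbitrary.

**Packet Trades.** Each round has $b\ge1$ trading periods. In each period the idle packets are paired by a uniformly random maximum matching, independent of everything else. Two given packets are paired with probability $p$, where $p=1/(n-1)$ for even $n$ and $p=1/n$ for odd $n$. The natural scale is
$$\ell=(bp)^{-1/2}=(1+O(1/q))\sqrt{q/b}.$$

Every packet has a fixed *price*, its cost per round of delay. A pair exchanges positions if the rear packet has the strictly higher price, provided that the front packet would still meet its deadline, if it has one. For rate-based flows with linear values, these are exactly the trades with positive surplus in [3]. For window-based flows, the prices of [3] also depend on the inventory of a packet. We keep their order fixed, as the delay analysis of [3] does. The way the surplus is divided plays no role.

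**Flow Types.** We consider three scenarios.

1. *Rate-based flows.* The prices of the entering packets are i.i.d., and there are no deadlines.
2. *Window-based flows.* A served packet is replaced in the next round by one of the same price, and there are no deadlines.
3. *Deadlines.* Prices are i.i.d., and no delay may exceed $Dq$, for a constant $D>1$.

**High and Low Packets.** Fix a price threshold. Call the packets above it (strictly or weakly) *high*, and the others *low*. Let $N(t)$ be the number of idle high packets in round $t$, and let $a_t$ indicate that the packet entering in round $t$ is high. In Scenarios 1 and 3, put $\lambda=\Pr[a_t=1]$. Following Little's law, we measure the mean delay of a class as one plus its average number of idle packets divided by its rate.

**Slots and Cuts.** A packet at position $x$ in round $t$ holds *slot* $t+x$. Only trades change slots. *Cut $s$* exists in rounds $s-n,\dots,s$. The idle packets with slots at most $s$ are *in front* of it, and the other idle packets are *behind* it.

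A *crossing pair* consists of a high packet behind the cut and a low packet in front that would trade if paired. Such a trade is a *crossing*. The number of low packets in front of a cut never increases, and each crossing lowers it by one.

## 4 The Effect of Trades at a Cut

Let $0<\lambda<\alpha\le1$ and $\ell\ge1$. Only $\alpha=1$ is needed before Section 6. The constants in this section are uniform for $\lambda$ in compact subsets of $(0,\alpha)$. Define
$$N^*=\sqrt\alpha\,\ell\,m(\lambda/\alpha),\qquad \mu(x)=\sqrt\alpha\,\ell\,F_{\lambda/\alpha}\!\Big(\frac{\sqrt\alpha\,x}{\ell}-m(\lambda/\alpha)\Big),\qquad h(x)=\alpha x-N^*+\mu(x).$$
We will compare the number of high packets behind position $x$ with $\mu(x)$. By Lemma 1, for $x\ge0$,
$$\mu(0)=N^*,\qquad h\ge0,\qquad \mu'=\mu h/\ell^2-\lambda\in[-\lambda,0).$$
It follows that $0<\mu\le N^*$, $h(x)\le x$ and $|\mu''(x)|\le(x+N^*)/\ell^2$. Therefore
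$$\mu(x)-\mu(x+1)=\lambda-\mu(x)h(x)/\ell^2+O\big((x+\ell)/\ell^2\big).\tag{3}$$
Put $g_x=\mu(x)/\ell^2=O(1/\ell)$. Since $\mu h<\lambda\ell^2$, we also have $g_x\le1/(x-N^*/\alpha)$ for $x>N^*/\alpha$. So, for $J\ge\ell$,
$$\sum_{0\le x<J}g_x\le\ln(J/\ell)+O(1).\tag{4}$$

Fix an integer $J\in[\ell,n]$ and a cut $s>J$. We index round $s-x$ by $x$. Let

- $M_x$ be the number of high packets behind the cut at the end of this round;
- $S_x$ be the number of crossings in this round;
- $P_{x,i}$ be the number of crossing pairs at the start of its $i$-th trading period.

For $0\le x<J$, put $\zeta_x=p\sum_iP_{x,i}-S_x$.

**Lemma 2.** *In all three scenarios, $\sum_{x<J}S_x\le J$ and $E\|\zeta\|^2\le48J$.*

*Proof.* At the end of round $s-J$, at most $J$ low packets are in front of the cut. This gives the first claim.

Condition on the history before a trading period, and let $S\le n/2$ be the number of crossings in that period. Two disjoint pairs are both matched with probability $pp'$, where $p'=p/(1-2p)\le1/(n-3)$. Two overlapping pairs are never both matched. Hence
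$$\mathrm{Var}(S)\le E[S]+2p'E[S]^2\le3E[S].$$
In chronological order, the partial sums of $\zeta$ thus form a martingale with second moment at most $3J$. Doob's inequality completes the proof. ∎

Let $\nu_x=N(s-x)-N^*$ and $\Delta_x=M_x-\mu(x)$. In round $s$ all idle packets are behind the cut. This gives the consistency condition
$$\Delta_0=\nu_0.$$
Let $H_x\ge0$ be arbitrary numbers. In the applications they count the sellers in front of the cut. Define
$$e_x=H_x-\big(\alpha x-N(s-x)+M_x\big),\qquad \xi_x=\frac{M_xH_x}{\ell^2}-S_x,\qquad W_{y,x}=\prod_{z=y}^x\Big(1+g_z+\frac{H_z}{\ell^2}\Big)^{-1},$$
and collect the errors in
$$\mathcal E=\|\xi\|+\sum_{x<J}g_x|e_x|+W_{\lfloor J/2\rfloor,J-1}|\Delta_J|+J^2/\ell^2.$$
We write $\|a-\lambda\|$ for the norm of the sequence $(a_{s-x}-\lambda)_{0\le x<J}$.

**Lemma 3.** *For $0\le y\le J/2$,*
$$\Delta_y=\sum_{x=y}^{J-1}W_{y,x}\,(a_{s-x}-\lambda+g_x\nu_x)+O(\mathcal E).\tag{5}$$
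*There are deterministic $k_x\ge W_{0,x}g_x$, independent of $s$, with $\sum_{x<J}k_x\le1-\Omega(\ell/J)$. In particular,*
$$|\nu_0|\le\sum_{x<J}k_x|\nu_x|+\|a-\lambda\|+O(\mathcal E).\tag{6}$$

*Proof.* We have $M_x=M_{x+1}+a_{s-x}-S_x$ and
$$M_xH_x-\mu(x)h(x)=\Delta_xH_x+\mu(x)(\Delta_x-\nu_x+e_x).$$
Together with (3), these give
$$(1+g_x+H_x/\ell^2)\Delta_x=\Delta_{x+1}+a_{s-x}-\lambda+\xi_x+g_x(\nu_x-e_x)+O(J/\ell^2).$$
Iterate from $x=y$ to $J-1$. The weights $W_{y,x}$ lie in $[0,1]$ and decrease in $x$, so (5) follows.

Take $k_x=g_x\prod_{z\le x}(1+g_z)^{-1}$. The sum of these numbers telescopes to $1-\prod_{z<J}(1+g_z)^{-1}$, which is at most $1-\Omega(\ell/J)$ by (4). Equation (5) with $y=0$ gives (6). ∎

The next two lemmas concern Scenarios 1 and 2.

**Lemma 4.** *Suppose that there are no deadlines and $\ell$ is large. Take $\alpha=1$ and $J=4\lceil\ell\ln^2\ell\rceil$. Let $H_x$ be the number of low packets in front of the cut at the end of round $s-x$, and let $\bar N=\max_{0\le x\le J}N(s-x)$. Then $e_x=0$ and*
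$$\mathcal E\le\|\zeta\|+O\big(\ln^4\ell+\bar N\,\mathbf 1\{\bar N>J/4\}\big).$$

*Proof.* Note that $J\le\ell^2\le n$. Counting the packets in front of the cut gives $e_x=0$.

If $\sigma\le S_x$ crossings of the round are still to come at the start of period $i$, then $P_{x,i}=(M_x+\sigma)(H_x+\sigma)$. This differs from $M_xH_x$ by at most $S_x(\bar N+J)$. By Lemma 2,
$$\sum_x|\xi_x-\zeta_x|\le J(\bar N+J)/\ell^2.$$
Finally, $|\Delta_J|\le\bar N+N^*$. If $\bar N\le J/4$, then $H_z\ge J/4$ for $z\ge J/2$, and so $W_{J/2,J-1}\le\exp(-\ln^4\ell)$. ∎

**Lemma 5.** *Suppose that there are no deadlines, and divide time into blocks of $L\le n/3$ rounds. Let $Y_i$ be the number of low packets in positions $1,\dots,L$ at the end of block $i$. Let $Y_i'=Y_i$ if $N\ge3L$ throughout block $i$, and $Y_i'=0$ otherwise. At most $Y_i$ low packets are served in block $i+1$. Given the history before block $i$, the expectation of $Y_i'$ is at most $2Le^{-L^2/\ell^2}$.*

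*Proof.* The first claim holds because trades never increase the number of low packets in front of a cut.

For the second, follow the cut that moves from position $2L$ to position $L$ during block $i$. Initially at most $2L$ low packets are in front of it. While $N\ge3L$, at least $L$ high packets are behind it. Each period then multiplies the expected number of low packets in front by at most $1-pL$. There are $bL$ periods, and $bp=\ell^{-2}$. ∎

## 5 Delays in a Blend of Packet Types

### 5.1 Scenario 1: Rate-Based Flows

We begin with a bound that holds for all values of the parameters.

**Theorem 1.** *In Scenario 1, let $\lambda<1$ and $L=\lceil\ell\sqrt{\ln(16/(1-\lambda))}\rceil$. For all $q\ge7$ and $b\ge1$,*
$$\limsup_{t\to\infty}E\big[e^{N(t)/L}\big]\le e^7,\qquad\text{and hence}\qquad\langle N\rangle\le7L.$$

*Proof.* We may assume $3L\le n$, since otherwise $N<3L$. Use the blocks of Lemma 5. Put $\delta=1-\lambda$, let $B_i$ count the low arrivals in block $i$, and let $V_i=N(iL)+Y_i$.

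In any round, $N$ changes by the number of low packets served minus the number of low arrivals. If $N\ge3L$ throughout block $i$, it follows that $V_i\le V_{i-1}-B_i+Y_i'$. Otherwise $V_i\le5L$.

Put $\Phi_i=\exp((V_i-5L)^+/L)\ge1$. For $u,v\in[0,1]$ we have $e^{u-v}\le e^u+e^{-v}-1\le1+2u-v/2$. Hence
$$\Phi_i\le\max\big\{1,\Phi_{i-1}e^{(Y_i'-B_i)/L}\big\}\le\Phi_{i-1}\Big(1+\frac{2Y_i'}L-\frac{B_i}{2L}\Big)+\frac{B_i}{2L}.$$
Given the past, $B_i$ has mean $\delta L$, and $Y_i'$ has mean at most $\delta L/8$. Therefore $E\Phi_i\le(1-\delta/4)E\Phi_{i-1}+\delta/2$, and $\limsup_iE\Phi_i\le2$.

During block $i+1$ we have $N\le V_i+L$, which gives the first claim. The second follows from Jensen's inequality. ∎

Combining this bound with the contraction identifies the backlog.

**Theorem 2.** *In Scenario 1, fix $\lambda\in(0,1)$ and let $q/b\to\infty$. Then*
$$\big\langle|N-\ell\,m(\lambda)|\big\rangle=O\big(\sqrt\ell\,\ln^3\ell\big).$$
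*In the notation of Lemma 4, with averages taken over $s$, also*
$$\langle|M_y-\mu(y)|\rangle+\langle|H_y-h(y)|\rangle=o(\ell)\quad\text{uniformly for }y\le J/2.\tag{7}$$

*Proof.* By Theorem 1, $E[e^{\bar N/L}]=O(J)$ for all large $s$, where $L=O(\ell)$. Thus $E[\bar N\,\mathbf 1\{\bar N>J/4\}]=o(1)$. Lemmas 2 and 4 give $\langle\mathcal E\rangle=O(\sqrt J)$, and Doob's inequality gives $E\|a-\lambda\|=O(\sqrt J)$.

The finite number $\omega=\langle|\nu_x|\rangle$ does not depend on $x$. Averaging (6) gives
$$\omega\le(1-\Omega(\ell/J))\,\omega+O(\sqrt J),$$
so $\omega=O(J^{3/2}/\ell)$. This is the first claim.

By (4) and (5), $\langle|\Delta_y|\rangle=O(\sqrt J+\omega\ln(J/\ell))=o(\ell)$. Since $H_y-h(y)=\Delta_y-\nu_y$, we obtain (7). ∎

**Corollary 1.** *In Scenario 1, fix prices $c_1>\dots>c_k$ with positive probabilities, where $k\ge2$. Let $\lambda_j$ be the probability of a price at least $c_j$, and let $\lambda_0=0$. As $q/b\to\infty$, every class $j<k$ has mean delay*
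$$(1+o(1))\,\frac{m(\lambda_j)-m(\lambda_{j-1})}{\lambda_j-\lambda_{j-1}}\,\sqrt{q/b}.$$
*The trades realize a fraction $1-O(1/\sqrt{bq})$ of the largest saving in delay cost that any scheduler can achieve over FIFO.*

*Proof.* Let $N_j$ count the idle packets of price at least $c_j$. The first claim follows from Theorem 2 applied to $N_j$ and $N_{j-1}$.

The idle packets cost $c_kn+\sum_{j<k}(c_j-c_{j+1})N_j$ per round, which averages $c_kn+O(\ell)$. Every scheduler pays at least $c_kn$, and FIFO pays $c_kn+\Theta(q)$. ∎

The same cuts give the delay distribution of one packet. Fix a price $c$. Let $\lambda^-$ and $\lambda^+$ be the probabilities of a price greater than $c$ and at least $c$, respectively, and assume $\lambda^+<1$. Put
$$F^-(z)=F_{\lambda^-}(z-m(\lambda^-)),\qquad G^+(z)=G_{\lambda^+}(z-m(\lambda^+)),\qquad w(z)=\exp\Big(-\int_0^z(F^-+G^+)\Big).$$
Let $U$ be the unique continuous solution of the renewal equation
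$$U(z)=w(z)+\int_0^zF^-(y)\,w(y)\,U(z-y)\,dy.\tag{8}$$

**Theorem 3.** *In Scenario 1, fix $z>0$ and a price $c$ with $\lambda^+<1$. Let $\pi(t)$ be the probability that the packet entering in round $t$ has delay greater than $z\ell$, given that its price is $c$. Then $\langle|\pi-U(z)|\rangle\to0$ as $q/b\to\infty$.*

*Proof.* Setting one price to $c$ changes at most one high/low label in the arrival sequence. Trades act monotonically on the labels and conserve their numbers. So at any later time the label patterns with and without the change differ in at most one position. We may therefore use (7) for both thresholds. For a threshold with $\lambda=0$, it holds trivially with $\mu=0$ and $h(x)=x$.

Let $u_k$ be the probability that our packet is idle in round $t+k$. Fix $k\le z\ell$, and let $\beta$ be the current probability that the packet is behind cut $t+k$. Initially $\beta=1$, and in round $t+k$ we have $\beta=u_k$.

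The packet passes the cut forwards when it is behind and meets a strictly cheaper packet in front. It passes backwards when it is in front and meets a strictly dearer packet behind. In one period of round $t+k-x$, the change in $\beta$ is thus
$$p\ell\big[-G^+(x/\ell)\,\beta+F^-(x/\ell)\,(u_{k-x}-\beta)\big]+\text{error}.$$
The error is at most $p$ times the sum of the expected absolute deviations of these two partner counts from $\ell G^+(x/\ell)$ and $\ell F^-(x/\ell)$.

Within a round, each count differs from its final value by at most the number of crossings for its threshold. By (7) and Lemma 2, the sum of the absolute errors over all $b(k+1)$ periods has average $o(1)$ over $t$, uniformly in $k$.

Since $bp\ell=1/\ell$, solving the linear recursion for $\beta$ gives
$$u_k=w(k/\ell)+\frac1\ell\sum_{x=1}^kF^-(x/\ell)\,w(x/\ell)\,u_{k-x}+\eta_k,\qquad\max_k\langle|\eta_k|\rangle=o(1).$$
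By (8), the values $U(k/\ell)$ satisfy the same equations up to $o(1)$. The discrete Gronwall inequality, applied to $\langle|u_k-U(k/\ell)|\rangle$, completes the proof. ∎

For a lone packet of top priority, $\lambda^\pm=0$ and $U(z)=e^{-z^2/2}$. This is the limiting form of the single-packet calculation in [3].

### 5.2 Scenario 2: Window-Based Flows

Here the number of high packets is fixed, and their rate is the unknown. Let $K$ be the total window size of the high flows and let $\rho=\langle a\rangle$ be their share of the bandwidth. The label pattern is a finite Markov chain, so this average is a limit.

**Theorem 4.** *In Scenario 2 the following hold.*

*(a) If $q/b\to\infty$ and $K/\ell$ stays in a compact subset of $(0,\infty)$, then*
$$\rho=\Lambda(K/\ell)+O\big((\ell^{-1}\ln^2\ell)^{1/3}\big).$$

*(b) For all $q\ge7$, $b\ge1$ and $4\le K\le q$,*
$$1-\rho\le2\exp\big(-\lfloor(K-1)/3\rfloor^2/\ell^2\big).$$

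*Proof.* We always have $N\in\{K-1,K\}$. Part (b) follows from Lemma 5 with $L=\lfloor(K-1)/3\rfloor$.

For (a), use Lemmas 3 and 4 with $\lambda=\Lambda(K/\ell)$, so that $N^*=K$ and $|\nu_x|\le1$. Put
$$\Sigma_s=\sum_{x<J}W_{0,x}(a_{s-x}-\lambda).$$
By (5) with $y=0$ and Lemma 2, $E[\Sigma_s^2]=O(J)$. Also $g_x+H_x/\ell^2\le(K+x)/\ell^2$, so $\sum_xW_{0,x}\ge c_0\ell$ for a constant $c_0>0$.

For $\epsilon>0$, let $Z(t)=\sum_{i\le t}(a_i-\lambda-\epsilon)$. Suppose that $Z$ attains its running maximum in a round $s>J$. Then all the sums $\sum_{x\le k}(a_{s-x}-\lambda-\epsilon)$ with $k<J$ are nonnegative. The weights $W_{0,x}$ decrease, so summation by parts gives $\Sigma_s\ge c_0\epsilon\ell$. This event has probability $O(J/(\epsilon\ell)^2)$.

The running maximum of $Z$ grows only in such rounds, and by at most one each time. Hence
$$\rho\le\lambda+\epsilon+O\big(J/(\epsilon\ell)^2\big).$$
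The same argument for $\sum_{i\le t}(\lambda-\epsilon-a_i)$ gives the matching lower bound. Take $\epsilon=(\ell^{-1}\ln^2\ell)^{1/3}$. ∎

The theorem applies to every threshold in a blend. Suppose that the dearest classes have windows $z_1\ell,z_2\ell,\dots$, for fixed $z_j>0$. Then class $j$ receives the share
$$\Lambda(z_1+\dots+z_j)-\Lambda(z_1+\dots+z_{j-1})+o(1),$$
and its mean delay is $\Theta(\ell)$. If instead the windows above some price add up to much more than $\ell$, all cheaper flows are starved.

### 5.3 An Example

Expanding (2) as a power series in $m$ gives $m(1/2)\approx0.765$, $\Lambda(1/2)\approx0.351$ and $\Lambda(1)\approx0.612$. Let $b=1$. If half of all rate-based traffic is business traffic, its mean delay is about $1.53\sqrt q$. A lone business packet has mean delay about $1.25\sqrt q$.

The experiment in [3] has $q=100$, five business packets and 95 economy packets, so $K/\ell\approx1/2$. The leading term of Theorem 4 compares with it as follows.

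| Mean delay | Estimate in [3] | Measured in [3] | Theorem 4 |
|---|---|---|---|
| Business | between 10.41 and 19.45 | 14.5 | 14.2 |
| Economy | at most 182.7 | 144.7 | 146.4 |

The comparison is only an illustration, since the experiment has finite $q$ and a delay limit of $4q$.

## 6 The Effect of Deadlines

We turn to Scenario 3, with $b$ and $D>1$ fixed. Put $d=\lfloor Dq\rfloor-1$ and $\alpha=1-1/D$. A packet that enters in round $t$ has *deadline* $t+d$ and never accepts a later slot. The initial packets have deadlines between their slots and $d$.

Fix $0<\epsilon\le10^{-3}$, and in this section let
$$L=\lceil q^{1/2+\epsilon}\rceil,\qquad Q=\lceil q^{1/2+3\epsilon}\rceil.$$
In the lemmas, $\lambda$ may depend on $q$ but is bounded away from $0$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(q^{-A})$ for every constant $A$. The bound is uniform over all rounds beyond a sufficiently large multiple of $q$. We intersect polynomially many such events without comment.

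Each argument below involves only $O(q)$ consecutive rounds. By Hoeffding's inequality [6], w.o.p. every interval $I$ of these rounds contains
$$(1-\lambda)|I|\pm q^\epsilon\sqrt{|I|}\quad\text{low arrivals}.\tag{9}$$
We condition on a price sequence with this property. The matchings remain independent and uniform.

### 6.1 Willing Sellers

At any moment, let $M(s)$ count the high packets behind cut $s$. Let $C(s)$ count the low packets in front of it whose deadlines exceed $s$. A high packet in slot $s+1$ has exactly $C(s)$ willing low sellers.

*The count $C(s)$ never increases.* A crossing lowers it by one. A trade across the cut between two low packets leaves it unchanged, because both have deadlines after $s$. Service can only lower it, and nothing else affects it.

Let $B(s,s')$ count the high packets in slots $(s,s']$. Since $C(s)$ is the number of idle low packets with slot at most $s$ minus the number with deadline at most $s$,
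$$B(s,s')+C(s')-C(s)=(s'-s)-\#\{\text{idle low packets with deadline in }(s,s']\}.$$
A deadline determines the round of arrival. So (9) gives, for large $q$,
$$B(s,s')+C(s')-C(s)\ge\tfrac\lambda2(s'-s)-q^{3\epsilon}.\tag{10}$$

**Lemma 6.** *Let $R\in[q^{1/4},q]$ be an integer and let $T=\lceil q^{1+\epsilon}/R\rceil$. For a cut $s$, the following hold w.o.p.*

*(a) Consider $T$ consecutive rounds in $(s-n,s]$, and let $k=\min\{M(s),R\}$ just before them. Either there are at least $k$ crossings in these rounds, or $C(s)<4R$ at their end.*

*(b) If $R\ge L$, then $M(s)\le2T$ at every moment at which $C(s)\ge4R$.*

*Proof.* (a) After $j<k$ crossings, let $\Phi$ be the sum of the distances from the cut of the nearest $k-j$ high packets behind it. Set $\Phi=0$ once there have been $k$ crossings or $C(s)<4R$. Trades between two high packets do not affect $\Phi$.

Suppose that $\Phi>0$ and that one of the counted packets holds slot $s+x$. Fewer than $R$ high packets lie between it and the cut. By (10), its number of willing low sellers is
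$$C(s+x-1)\ge3R+\tfrac\lambda2(x-1)-q^{3\epsilon}\ge R+\lambda x/2.$$
At least $R$ of them are $\lambda x/2$ or more positions ahead of it. Its distance from the cut, truncated at zero, therefore drops by at least $pR\lambda x/2$ in expectation in the next period.

So each period multiplies $E\Phi$ by at most $1-\lambda pR/2$. After $T$ rounds, $E\Phi\le q^2\exp(-\lambda q^\epsilon/2)$. As $\Phi$ is an integer, it vanishes w.o.p.

(b) We have $T\le R$, and $M(s)=0$ in round $s-n$. Divide the later rounds into blocks of length $T$. By (a) and induction, as long as $C(s)\ge4R$, each block has at least as many crossings as there were high packets behind the cut at its start. So $M(s)\le T$ at the ends of the blocks, and $M(s)\le2T$ within them. ∎

Call round $s$ *wasteful* if it serves a low packet whose deadline exceeds $s+Q$. We show next that a large backlog of high packets prevents waste. The difficulty is that low packets also buy from one another, so they can move far ahead of their deadlines.

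**Lemma 7.** *W.o.p., if $N(s-Q)>3Q$, then round $s$ is not wasteful.*

*Proof.* Suppose that $N(s-Q)>3Q$. At the end of round $s-Q$, every cut in $[s,s+Q]$ has more than $Q$ high packets behind it. By Lemma 6(b) with $R=L$, w.o.p. all these cuts have $C<4L$. Condition on a history up to that moment for which this holds. By monotonicity it holds afterwards as well.

For $u<v$, let $C(u,v)$ count the idle low packets with slot at most $u$ and deadline greater than $v$. Put $k=\lceil\log_2\log_2q\rceil$ and $w_j=2^j\lceil q^\epsilon\rceil L$. For large $q$, both $w_k$ and $kL$ are smaller than $Q$.

Let $f_j$ be the maximum of $E[C(u,v)]$ over the dyadic subintervals $[u,v]$ of $[s,s+w_k]$ of length $w_j$, and over all moments from the end of round $s-Q+jL$ to the end of round $s-1$. Since $C(u,v)\le C(u)$, we have $f_0\le4L$.

Take such an interval of length $w_j$, where $j\ge1$, and let $r$ be its midpoint. By (10), its slots contain at least $\lambda w_0/4$ high packets. A packet counted in $C(u,v)$ sells to any of them. So in each period it is replaced by a high packet with probability at least $p\lambda w_0/4$.

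A trade increases $C(u,v)$ only if a low buyer in a slot $y>u$, with deadline after $v$, buys from a low seller in a slot at most $u$, with deadline in $[y,v]$. The seller is counted in $C(u)$ and the buyer in $C(v)$. If $y\le r$, the buyer is also counted in $C(r,v)$. If $y>r$, the seller is also counted in $C(u,r)$. Hence there are at most $4L\,(C(u,r)+C(r,v))$ such pairs.

After round $s-Q+(j-1)L$, each period therefore replaces $E[C(u,v)]$ by at most
$$(1-p\lambda w_0/4)\,E[C(u,v)]+8pL\,f_{j-1}.$$
Iterating for at least $L$ rounds gives
$$f_j\le4L\exp(-\lambda q^{3\epsilon}/4)+(32/\lambda)\,q^{-\epsilon}f_{j-1}.$$
Since $k\to\infty$, the number $f_k$ is smaller than every fixed power of $1/q$. If round $s$ is wasteful, then $C(s,s+w_k)\ge1$ at the end of round $s-1$. This has probability at most $f_k$. ∎

### 6.2 The Threshold

**Lemma 8.** *If $\lambda\le\alpha-q^{-1/20}$, then w.o.p. $N(t)\le6Q$.*

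*Proof.* By (9), the number of low arrivals in rounds $(t-d+Q,t]$ is at least
$$(1-\lambda)(d-Q)-q^\epsilon\sqrt d>n.$$
Their deadlines exceed $t+Q$, and they cannot all be idle in round $t$. So some round in $(t-d,t]$ is wasteful. Let $\tau$ be the last one. By Lemma 7, $N(\tau-Q)\le3Q$, and thus $N(\tau)\le4Q$.

The low packets served in rounds $(\tau,t]$ have deadlines in $(\tau,t+Q]$. By (9), there are at most $(1-\lambda)(t-\tau+Q)+O(L)$ of them. In the same rounds at least $(1-\lambda)(t-\tau)-O(L)$ low packets arrive. Hence $N(t)-N(\tau)\le Q+O(L)\le2Q$. ∎

**Theorem 5.** *In Scenario 3, fix $b$, $D>1$ and any price distribution, and let $q\to\infty$.*

*(a) If $0<\lambda<1-1/D$, then $\langle N\rangle=q^{1/2+o(1)}$.*

*(b) If $\lambda>1-1/D$, then $\langle N\rangle=\Omega(q)$ under every scheduler that respects the deadlines.*

*Proof.* The upper bound in (a) follows from Lemma 8, because $\epsilon$ can be arbitrarily small.

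For the lower bound, let $x\le\ell/2$. A packet entering in round $t$ is still idle in round $t+x$ unless it has met a packet in front of cut $t+x$. Such a meeting has probability at most $bpx^2\le1/4$. Summing over $x$ gives $\langle N\rangle=\Omega(\ell)$.

For (b), every idle packet entered during the last $d$ rounds. So for $t>d$ we have $E[N(t)]\ge n-(1-\lambda)d=\Omega(q)$. ∎

### 6.3 The Constant

Now let the price distribution be atomless, so that every value of $\lambda$ corresponds to a threshold. The *rank* of a packet is the probability that a new packet is dearer. Put
$$\lambda'=\alpha-q^{-1/20},\qquad\lambda''=\alpha+q^{-1/20}.$$
Primes on $N$, $M$ and $C$ refer to these thresholds. Call a packet *cheap* if its rank exceeds $\lambda''$. The next lemma says that cheap packets fill a fraction $1-\alpha$ of the positions near the head, and that few of them can still sell across any given cut.

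**Lemma 9.** *W.o.p., throughout the trading periods of round $t$ and for all $x\le q^{0.6}$, we have $C''(t+x)=O(q^{0.4})$, and the number of cheap packets in positions $1,\dots,x$ is*
$$(1-\alpha)x+O\big(q^{-1/20}x+q^{0.4}\big).$$

*Proof.* By (9), $N''\ge n-(1-\lambda'')d-q^\epsilon\sqrt d\ge q^{0.95}$ in all the rounds concerned. So a cut $s$ has $M''(s)\ge q^{0.9}$ during its last $3q^{0.9}$ rounds.

Lemma 6(b) gives $C''(s)<4L$ at the start of these rounds. Now apply Lemma 6(a) with $R=\lceil q^{0.4}\rceil$. The count $C''(s)$ drops by $R$ every $O(q^{0.6+\epsilon})$ rounds until it is below $4R$. This takes $O(q^{0.7+2\epsilon})$ rounds. Hence $C''(s)=O(q^{0.4})$ during the last $2q^{0.9}$ rounds of the cut, which proves the first claim.

The number of cheap packets in positions $1,\dots,x$ is $C''(t+x)$ plus the number of idle cheap packets with deadlines in $(t,t+x]$. By (9), the number of cheap packets that entered with such deadlines is $(1-\lambda'')x+O(q^{0.4})$. By Lemma 7, none of them was served before round $t-Q$. Each one served in rounds $[t-Q,t]$ lowered $C''(t)$ by one. So all but $O(q^{0.4})$ of them are still idle. ∎

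**Theorem 6.** *In Scenario 3, fix $b$, $D>1$, an atomless price distribution and $0<\lambda<\alpha=1-1/D$. As $q\to\infty$,*
$$\Big\langle\big|N-\sqrt\alpha\,\ell\,m(\lambda/\alpha)\big|\Big\rangle=O(q^{0.485})=o(\ell).$$

*Proof.* Take $\epsilon=10^{-3}$, $J=\lceil24Q/\alpha\rceil=\Theta(q^{0.503})$ and $X=\lceil q^{0.525}\rceil$. Call a packet *middle* if it is neither high nor cheap. We apply Lemma 3, where $H_x$ is the number of middle packets in front of cut $s$ at the end of round $s-x$. We first bound $\mathcal E$ on the event that (9) and the preceding lemmas hold for the thresholds $\lambda,\lambda',\lambda''$ in all the rounds concerned.

*The terms other than $\xi$.* By Lemma 8, $N\le6Q$. The number $e_x$ equals $(1-\alpha)x$ minus the number of cheap packets in front of the cut. Lemma 9 gives $e_x=O(q^{0.453})$, and so $\sum_xg_x|e_x|=O(q^{0.453}\ln q)$. For $x\ge\lfloor J/2\rfloor$ we have $H_x\ge\alpha x-6Q-|e_x|\ge Q$. Therefore $W_{\lfloor J/2\rfloor,J-1}|\Delta_J|=o(1)$.

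*The crossing pairs.* Consider the start of period $i$ of round $t=s-x$. Let $M$ be the current number of high packets behind the cut, and $H$ the current number of middle packets in front. Both are $O(J)$. We have $|M-M_x|\le S_x$, and Lemma 9 gives $|H-H_x|\le S_x+O(q^{0.453})$.

At most $M\,C''(s)=O(Jq^{0.4})$ crossing pairs contain a cheap packet. Each of the $MH$ pairs with a middle packet is a crossing pair, unless the high packet is beyond position $X$ or the middle packet has its deadline in $(t,t+X]$. These exceptional packets fall into three groups.

- *High packets beyond position $X$.* Since $C(t)=0$, inequality (10) gives $C(t+X)\ge\lambda X/2-6Q-q^{3\epsilon}\ge\lambda X/4$. Lemma 6(b) with $R=\lfloor\lambda X/16\rfloor$ shows that there are $O(q^{0.476})$ such packets.
- *Packets with rank in $(\lambda',\lambda'']$ and deadline in $(t,t+X]$.* By (9), there are $O(q^{-1/20}X)=O(q^{0.475})$ of them.
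- *Idle packets with rank at most $\lambda'$ and deadline in $(t,t+X]$.* Let $A(t)$ be their number. Apart from the initial packets, each of them has already been counted in $N'$ for at least $d-X$ rounds, and is counted in $A$ for at most $X$ rounds. By Lemma 8 for $\lambda'$, we get $\langle A\rangle\le\frac X{d-X}\langle N'\rangle=O(q^{0.028})$.

It follows that
$$P_{x,i}=M_xH_x+O\big(J\,(q^{0.476}+S_x+A(s-x))\big).$$
Since $\sum_xS_x\le J$ and $J^2/\ell^2=O(q^{0.006})$, we conclude that w.o.p.
$$\mathcal E\le\|\zeta\|+O\Big(q^{0.482}+\frac J{\ell^2}\sum_{x<J}A(s-x)\Big).$$

*The contraction.* By Lemma 2, the right-hand side has average $O(q^{0.482})$, and $E\|a-\lambda\|=O(\sqrt J)$. Use (6) when the bound on $\mathcal E$ holds, and $|\nu_0|\le q$ otherwise. For $\omega=\langle|N-N^*|\rangle$ this gives
$$\omega\le(1-\Omega(\ell/J))\,\omega+O(q^{0.482}).$$
Since $J/\ell=O(q^{0.003})$, the theorem follows. ∎

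## 7 Conclusion

For a full queue with fixed prices, the square-root gain observed in [3] extends to blends of packet types, and one function gives its size. With finitely many rate-based classes and no deadlines, every class except the cheapest obtains it. With window-based flows and no deadlines, the dearest $O(\sqrt{q/b})$ packets obtain it and take almost all the bandwidth. With rate-based flows and a delay limit $Dq$, random trading attains the threshold $1-1/D$, which no central scheduler can exceed.

Several cases are not covered. We have not treated window-based flows with deadlines or with inventory-dependent prices. Under deadlines, the critical case $\lambda=1-1/D$ and the constant for price distributions with atoms remain open. Finally, the trading rule was taken as given, and we make no claim about packets that misreport their prices or plan for future trades.
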